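# Exact Rates for DAG-Constrained Distributional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren, Madrid Padilla and Madrid Padilla (2026) estimate the conditional probabilities of a family of events jointly, passing one base function per event through the directed acyclic graph (DAG) of inclusions. Their risk bounds grow with the number of ancestors of the nodes. This paper determines how much of that growth is real. For trend filtering of order $r\ge3$, the worst-case risk of their estimator, over DAGs with at most $a$ ancestors per node on average, has exact order $\min\{(a/n)^{2r/(2r+1)},n^{-4/5}\}$. We also find the exact order for $r=1,2$. The lower bound uses a DAG of bounded depth, built from an interval graph on which first-fit coloring performs badly. We then identify the minimax rate at bounded depth, up to a logarithm. The estimator attains it for $r\le2$ and can miss it by a power of $n$ for every $r\ge3$. For dense ReLU networks, the ancestor factor is necessary on every DAG, up to logarithms.

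## 1 Introduction

Distributional regression describes a response through the conditional probabilities of events (Foresi and Peracchi, 1995; Madrid Padilla et al., 2025). When one event contains another, the fitted probabilities should respect that order, and a common way to ensure this is to model nonnegative increments. Ren et al. (2026) extend this device to arbitrary response spaces. Given independent copies $\{(x_i,y_i)\}_{i=1}^n$ of $(X,Y)\in[0,1]^d\times\mathcal Y$ and measurable sets $A_1,\dots,A_m$, they estimate
$$F_j^*(x)=\mathbb P(Y\in A_j\mid X=x),\qquad j=1,\dots,m.$$
Their *constrained estimator* obtains the logit of each set by adding a positive increment to the largest logit among its immediate subsets. The fit at a node therefore depends on all its ancestors in the inclusion DAG.

Their theory, however, consists of upper bounds. It does not say whether the cost of a large DAG comes from the proof, from the estimator, or from the statistical problem. We show that all three contribute, and we separate them.

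### 1.1 Summary of results

**Exact rates for trend filtering.** Theorems 1 and 2 show that the worst-case risk of the constrained estimator, over DAGs with average ancestor count at most $a$, has order
$$\Psi_r(a,n)=\begin{cases}\min\{(a/n)^{2/3},\,1\},&r=1,\\ \min\{a^{2/5}n^{-4/5},\,n^{-2/3}\},&r=2,\\ \min\{(a/n)^{2r/(2r+1)},\,n^{-4/5}\},&r\ge3.\end{cases}\tag{1}$$
No logarithmic factor is lost. For $r\ge2$ the estimator is thus consistent however many sets are used. On the other hand, fewer than $n^{1/5}$ sets can reduce it to the rate $n^{-4/5}$, however large $r$ is.

**Minimax rates.** For DAGs of bounded depth, Theorem 3 shows that the best rate achievable by any estimator is, up to a logarithm,
$$\Psi_r^*(a,n)=\min\{a^{2/(2r+1)}n^{-2r/(2r+1)},\;n^{-(2r-2)/(2r-1)}\}.\tag{2}$$
It is attained by an inclusion-consistent estimator. The functions $\Psi_r$ and $\Psi_r^*$ coincide exactly when $r\le2$.

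**Lower bounds for dense ReLU networks.** Theorem 4 matches the network bound of Ren et al. up to logarithms. It holds for every DAG and every well-approximated target bounded away from zero and one. Corollary 2 shows that their prescribed architecture is inconsistent on a chain of about $n^{1/5}$ sets.

### 1.2 Related work

**Distributional regression.** The closest results are Theorem 2 and Corollaries 6, 8 and 9 of Ren et al. (2026); Appendix E compares rates. Madrid Padilla et al. (2025) study trend filtering for scalar responses, and Kunkel et al. (2026) develop minimax theory under multivariate scoring rules. Shen et al. (2025) give upper bounds for non-crossing quantile networks that grow with the number of levels. We know of no earlier lower bound in terms of the inclusion DAG. For a single function, the rate $n^{-2r/(2r+1)}$ is classical (Mammen and van de Geer, 1997).

**Least squares and its alternatives.** We bound the risk of least squares from below by exhibiting a gain in fit that nothing near the truth can achieve. This strategy follows Chatterjee (2014) and Kur et al. (2024), and we express it through the offset processes of Liang et al. (2015). The exponent $4/5$ comes from the entropy of convex functions (Bronshtein, 1976). Our alternative estimator adapts the multiscale residual constraints of Nemirovski (1985) and Davies and Kovac (2001).

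**Parametric shortest paths.** Carstensen (1983), Mulmuley and Shah (2001), and Gajjar and Radhakrishnan (2019) construct graphs whose optimal path changes very often as a parameter varies. We borrow their use of repeated subproblems and quadratic scores. Their results count the changes, whereas we also need even spacing and large margins. We obtain these from a theorem of Kierstead et al. (2016) on first-fit coloring.

### 1.3 Notation

Let $\tau(t)=1/(1+e^{-t})$ and $\operatorname{sp}(t)=\log(1+e^t)$. The empirical inner product and norm at $x_1,\dots,x_n$ are $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$. The external covering number in $\|\cdot\|_n$ is $\mathcal N(\delta,\cdot)$. We write $\{t\}$ for the fractional part of $t$, and $|\cdot|$ for cardinality or Lebesgue measure.

For an integer $r\ge1$, let
$$\mathcal G_r(V,B)=\{f:[0,1]\to\mathbb R:\ \operatorname{TV}(f^{(r-1)})\le V,\ \|f\|_\infty\le B\},$$
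where derivatives are weak and $f$ is continuous if $r\ge2$. Put $\mathcal G_r(M)=\mathcal G_r(M,M)$. We fix $V>0$ and $B\ge1$. Unless stated otherwise, positive constants $c,C$, and those implicit in $\asymp$, depend only on $(r,V,B)$. Like Ren et al., we assume that minimizers exist and that suprema and selections are measurable.

### 1.4 Outline

Section 2 defines the estimators, Section 3 states the results, and Section 4 lists what remains open. The proofs are in Appendices A–D.

## 2 Methodology

The inclusion DAG has an edge $v\to j$ when $A_v\subsetneq A_j$ and no member of the family lies strictly between. Write $v\preceq j$ when $A_v\subseteq A_j$, and put
$$a_j=|\{v:v\preceq j\}|,\qquad \bar a_m=\frac1m\sum_j a_j.$$
Let $\kappa_j$ be the largest number of nodes on a root-to-$j$ path. The *depth* is $\max_j\kappa_j$.

Given $\boldsymbol g=(g_1,\dots,g_m)$, set $\widetilde H_j(\boldsymbol g)=g_j$ at a root and
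$$\widetilde H_j(\boldsymbol g)=\max_{v\to j}\widetilde H_v(\boldsymbol g)+\operatorname{sp}(g_j)$$
elsewhere. The output is $H_j(\boldsymbol g)=\tau\circ\widetilde H_j(\boldsymbol g)$. Define the *increments* $u_v=g_v$ at roots and $u_v=\operatorname{sp}(g_v)-\log2$ elsewhere. Unrolling the recursion, as in Lemma 1 of Ren et al., gives
$$\widetilde H_j(\boldsymbol g)=\max_p\Big\{(|p|-1)\log2+\sum_{v\in p}u_v\Big\},\tag{3}$$
where $p$ ranges over root-to-$j$ paths.

**Constrained estimator:** Let $z_i^j=\mathbf 1\{y_i\in A_j\}$. For a base class $\mathcal F$, Ren et al. take $\widehat F_j=H_j(\widehat{\boldsymbol g})$ with
$$\widehat{\boldsymbol g}\in\operatorname*{arg\,min}_{\boldsymbol g\in\mathcal F^m}\sum_{j=1}^m\sum_{i=1}^n\{z_i^j-H_j(\boldsymbol g)(x_i)\}^2.$$
Our results hold for every choice of minimizer.

**Multiscale estimator:** For $d=1$, let $n_I$ be the number of design points in an interval $I$. Let $\check{\boldsymbol g}$ be any element of $\mathcal F^m$ satisfying
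$$\Big|\sum_{x_i\in I}\{z_i^j-H_j(\check{\boldsymbol g})(x_i)\}\Big|\le2\sqrt{n_I\log(enm)}\quad\text{for all }j\text{ and }I,\tag{4}$$
or zero if there is none. Then $\check F_j=H_j(\check{\boldsymbol g})$ is also inclusion-consistent.

The risk and the approximation error are
$$\mathcal R(\widehat F)=\mathbb E\,\frac1m\sum_j\|\widehat F_j-F_j^*\|_n^2,\qquad \Delta=\inf_{\boldsymbol g\in\mathcal F^m}\max_j\|H_j(\boldsymbol g)-F_j^*\|_\infty.$$
A law is *well specified* if $F_j^*=H_j(\boldsymbol g^*)$ for all $j$ and some $\boldsymbol g^*\in\mathcal F^m$. For $\mathcal F=\mathcal G_r(V,B)$, this is the model in Corollary 9 of Ren et al.

## 3 Theory

### 3.1 General theory for constrained estimator

Both directions of the analysis use one elementary inequality. Let $\varepsilon_j=(z_i^j-F_j^*(x_i))_{i\le n}$ and $D_j(\boldsymbol g)=H_j(\boldsymbol g)-F_j^*$. The gain in fit of $\boldsymbol g$ over the truth is
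$$\Gamma(\boldsymbol g)=\frac1m\sum_j\big\{2\langle\varepsilon_j,D_j(\boldsymbol g)\rangle_n-\|D_j(\boldsymbol g)\|_n^2\big\}.$$
For $\lambda>0$, define
$$Z_j(\lambda)=\sup_{\boldsymbol g\in\mathcal F^m}\big\{2|\langle\varepsilon_j,D_j(\boldsymbol g)\rangle_n|-\lambda\|D_j(\boldsymbol g)\|_n^2\big\},\qquad\zeta(\lambda)=\frac1m\sum_j\mathbb EZ_j(\lambda).$$
Since $\|\varepsilon_j\|_n\le1$, we always have $Z_j(\lambda)\le1/\lambda$.

**Lemma 1.** *For every $\lambda\ge1$ and every random $\boldsymbol g\in\mathcal F^m$, which may depend on the data,*
$$\frac{\mathbb E\Gamma(\boldsymbol g)-\zeta(\lambda)}{\lambda}\le\mathcal R(\widehat F)\le2\Delta^2+2\zeta(1/2).$$

### 3.2 Trend filtering theory for constrained estimator

In this subsection and the next, $d=1$ and $\mathcal F=\mathcal G_r(V,B)$.

**Theorem 1.** *For every finite set family and every law of $(X,Y)$,*
$$\mathcal R(\widehat F)\le2\Delta^2+C\,\Psi_r(\bar a_m,n).$$

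The bound saturates because a maximum of any number of Lipschitz functions is Lipschitz, and a lower bound on second derivatives also survives a maximum. Depth does not appear because, with $B$ fixed, deep nodes lie in the flat tail of the sigmoid. The next result shows that (1) cannot be improved.

**Theorem 2.** *There is an absolute constant $\kappa_0$ with the following property. For all $a\ge1$ and $n\ge1$, there are a family of $m\le Ca$ sets, of depth at most $\kappa_0$, and $\boldsymbol g^*\in\mathcal F^m$ such that*
$$\mathcal R(\widehat F)\ge c\,\Psi_r(a,n)$$
*under every law with $X$ uniform on $[0,1]$ and $F_j^*=H_j(\boldsymbol g^*)$ for all $j$. Such laws exist.*

The main case is $r\ge3$. A base function can make independent moves of height $\delta$ on intervals of length about $\delta^{1/r}$. For $a$ ancestors to contribute all their freedom, the maximizing path in (3) must visit most of them within each such interval, with a lead of at least $\delta$. It must therefore switch much faster than any base function can oscillate at that height.

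Lemma 4 achieves this by making the maximizing path spell out the digits of the covariate. Each digit is computed from the coarser ones, but a node can store only a few digits, so coarse digits must be recomputed. A first-fit coloring supplies the schedule.

Since $\Psi_r(ta,n)\le t\,\Psi_r(a,n)$ for $t\ge1$, the two theorems give the following.

**Corollary 1.** *For $a\ge C$, the supremum of $\mathcal R(\widehat F)$ over set families with $\bar a_m\le a$ and well-specified laws is $\asymp\Psi_r(a,n)$. The same holds over families with $m\le a$ and depth at most $\kappa_0$.*

### 3.3 Minimax theory for trend filtering

We now ask how much of (1) is forced on every estimator.

**Theorem 3.** *(i) Let $r\ge2$, let the depth be at most $\kappa$, and let the law be well specified with $X$ uniform. With $C_\kappa$ depending only on $(r,V,B,\kappa)$,*
$$\mathcal R(\check F)\le C_\kappa\,\Psi_r^*\big(\bar a_m,\,n/\log(enm)\big).$$

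*(ii) Let $r\ge1$. For all $a,n\ge1$, there is a family of $m\le3a$ sets, of depth three, on which every estimator has risk at least $c\,\Psi_r^*(a,n)$ under some well-specified law with $X$ uniform.*

For $r\le2$, Theorems 1 and 3(ii) show that the constrained estimator is minimax optimal in the worst case over DAGs. For $r\ge3$, take the example of Theorem 2 with $a=n^{(r-2)/(5r)}$. The constrained estimator has risk $\asymp n^{-4/5}$ there, while the risk of the multiscale estimator is smaller by a factor of at least $c\,a^{(2r-2)/(2r+1)}/\log(en)$. For cubic trend filtering ($r=4$), the example has $O(n^{1/10})$ sets and the multiscale risk is $O(n^{-13/15}\log n)$.

### 3.4 ReLU neural networks theory for constrained estimator

Let $\mathcal F^{\rm cl}(L,w,R)$ consist of the dense ReLU networks on $[0,1]^d$ with $L$ hidden layers of width $w$, with output clipped to $[-R,R]$. Up to logarithms, Ren et al. bound the estimation error for this class by $\bar a_mL^2w^2/n$. Put
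$$\Theta=\frac1m\sum_j\min\Big\{1,\frac{a_jL^2w^2}{n\log(en)}\Big\},\qquad\Lambda=\log(enmLwR).$$

**Theorem 4.** *Fix $d\ge1$ and $\gamma\in(0,1/2]$. There are $c,C>0$, depending only on $(d,\gamma)$, such that the following holds for every finite set family. Let $X$ be uniform on $[0,1]^d$ and $\gamma\le F_j^*\le1-\gamma$ for all $j$. Let $\mathcal F=\mathcal F^{\rm cl}(L,w,R)$ with $L\ge C\log(en)$ and $w,R\ge C$. Suppose some $\widetilde{\boldsymbol g}\in\mathcal F^{\rm cl}(L,\lfloor w/2\rfloor,R)^m$ satisfies $\max_j\|D_j(\widetilde{\boldsymbol g})\|_\infty^2\le c\Theta$. Then*
$$c\,\Theta\max\{\Theta,\Lambda^{-3}\}\le\mathcal R(\widehat F)\le C\,\Theta\Lambda^3.$$

When no term in $\Theta$ is truncated, $\Theta=\bar a_mL^2w^2/(n\log(en))$. The factor $\bar a_m$ is then necessary for each individual DAG. The reason is that each network can memorize its own portion of the sample, and all its descendants inherit the improved fit.

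**Corollary 2.** *Let $X$ and $Y$ be independent and uniform on $[0,1]^d$ and $[0,1]$, and let $A_j=[0,\frac14+\frac{j}{2m}]$. With constants depending only on $d$, if $L\ge C\log(en)$, $w\ge C$, $R\ge C\log(em)$ and $mL^2w^2\ge n\log(en)$, then $\mathcal R(\widehat F)\ge c$.*

The architecture in Corollary 6 of Ren et al., with its constants taken large, meets the first three conditions and has $L,w\ge m$ on a chain. It is therefore inconsistent once $m\ge(n\log(en))^{1/5}$, although every target is constant. By their Corollary 3, separate regressions are consistent in this example for every $m$.

## 4 Conclusion

For trend filtering, the bound of Ren et al. can be improved to (1) and, as a function of $\bar a_m$ and $n$, no further. At bounded depth, changing the estimator improves it to (2), up to a logarithm. For ReLU networks, their nontrivial bounds leave only logarithmic room.

Several questions remain. Corollary 1 is a worst-case statement over DAGs with $V$ and $B$ fixed, and the rate for each individual DAG is open. We do not know whether the depth restriction in Theorem 3(i) can be removed. Theorem 4 concerns global minimizers and says nothing about training that is stopped early.

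# Appendix

## A Proofs for the General Theory

### A.1 Proof of Lemma 1

The estimator maximizes $\Gamma$. Hence, for every $\lambda>0$,
$$\mathbb E\Gamma(\boldsymbol g)\le\mathbb E\Gamma(\widehat{\boldsymbol g})\le\zeta(\lambda)+(\lambda-1)\mathcal R(\widehat F).$$
This gives the lower bound. For the upper bound, take $\lambda=1/2$ and a deterministic $\boldsymbol g$, for which $\mathbb E\Gamma(\boldsymbol g)\ge-\max_j\|D_j(\boldsymbol g)\|_\infty^2$. ∎

### A.2 Auxiliary result

Write $\mathcal H_j=\{H_j(\boldsymbol g):\boldsymbol g\in\mathcal F^m\}$, and define $\widetilde{\mathcal H}_j$ likewise.

**Lemma 2 (Offset bounds).** *Let $M\ge1$ and $\lambda\ge1/2$. The entropy hypotheses below are required for every design.*

*(i) If $0<p\le1$ and $\log\mathcal N(\delta,\mathcal H_j)\le M\delta^{-p}$ for all $\delta>0$, then $\mathbb EZ_j(\lambda)\le C_p\lambda^{-1/3}(M/n)^{2/(2+p)}$.*

*(ii) If $\log\mathcal N(1/(n\lambda),\mathcal H_j)\le M$, then $\mathbb EZ_j(\lambda)\le10M/(n\lambda)$.*

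*Proof.* Condition on the design. The coordinates of $\varepsilon_j$ are independent, centered and bounded by one.

(i) Let $W(t)$ be the supremum of $|\langle\varepsilon_j,D\rangle_n|$ over $D\in(\mathcal H_j-F_j^*)\cup\{0\}$ with $\|D\|_n\le t$. The chaining inequality (van der Vaart and Wellner, 1996, Corollary 2.2.5) gives $\mathbb EW(t)^2\le C(M/n)t^{2-p}$ for $t\le1$. This extends to $t>1$ because then $W(t)=W(1)$. Peeling in $\|D\|_n$ and using $2W-s\le W^2/s$, we get
$$\mathbb EZ_j(\lambda)\le2\mathbb EW(t)+\sum_{l\ge1}\frac{\mathbb EW(2^lt)^2}{\lambda4^{l-1}t^2}\le C\sqrt{\frac Mn}\,t^{1-p/2}+\frac{C_pM}{n\lambda t^p}.$$
Choose $t^{2+p}=M/(n\lambda^2)$. Both terms are then of order $\lambda^{-(2-p)/(2+p)}(M/n)^{2/(2+p)}$, and $(2-p)/(2+p)\ge1/3$.

(ii) Put $\delta=1/(n\lambda)$. If $\|D-f\|_n\le\delta$, then
$$2|\langle\varepsilon_j,D\rangle_n|-\lambda\|D\|_n^2\le2|\langle\varepsilon_j,f\rangle_n|-\tfrac\lambda2\|f\|_n^2+3\delta.$$
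For fixed $f$, Hoeffding's lemma gives
$$\mathbb E\exp\Big\{\tfrac{n\lambda}4\big(\pm2\langle\varepsilon_j,f\rangle_n-\tfrac\lambda2\|f\|_n^2\big)\Big\}\le1.$$
Sum over both signs and a $\delta$-cover, and apply Jensen's inequality. This yields $\mathbb EZ_j(\lambda)\le\{4(M+\log2)+3\}\delta\le10M\delta$. ∎

## B Trend Filtering Theory for the Constrained Estimator

We use three standard facts.

**(F1)** If $f\in\mathcal G_r(M)$, then $f,\dots,f^{(r-1)}$ have supremum norm and variation at most $C_rM$. If $r\ge2$ and $I$ is an open interval, then on $\bar I$ the function $f$ is within $|I|^{r-1}|df^{(r-1)}|(I)$ of a polynomial of degree less than $r$. Both statements follow from Taylor's formula and the equivalence of norms on polynomials.

**(F2)** If $g_v\in\mathcal G_r(V,B)$, then $u_v\in\mathcal G_r(C)$. Conversely, there is a constant $\eta\in(0,1/2)$ such that every $u_v\in\mathcal G_r(\eta)$ is the increment of some $g_v\in\mathcal G_r(V,B)$. This follows from (F1) and the chain rule, since $\operatorname{sp}-\log2$ and its inverse are smooth and fix zero.

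**(F3)** For each integer $s\ge1$, $\log\mathcal N(\delta,\mathcal G_s(M))\le C_s(M/\delta)^{1/s}$. For $s=1$ this follows from the bound for monotone functions (van der Vaart and Wellner, 1996, Theorem 2.7.5). For $s\ge2$ it holds even in supremum norm (Birman and Solomjak, 1967).

### B.1 Proof of Theorem 1

**Lemma 3 (Entropy of an output).** *For every DAG, node $j$ and $\delta>0$,*
$$\log\mathcal N(\delta,\mathcal H_j)\le C\begin{cases}a_j/\delta,&r=1,\\ \min\{(a_j/\delta)^{1/2},\,1/\delta\},&r=2,\\ \min\{a_j\delta^{-1/r},\,\delta^{-1/2}\},&r\ge3.\end{cases}$$

*Proof.* Every $\widetilde H_j$ is at least $t_j=-B+(\kappa_j-1)\operatorname{sp}(-B)$. On $[t_j,\infty)$ we have $\tau'\le e^{-t_j}\le C/\kappa_j$. Truncating the centers of a cover from below at $t_j$ therefore gives
$$\mathcal N(\delta,\mathcal H_j)\le\mathcal N(c\kappa_j\delta,\widetilde{\mathcal H}_j).\tag{5}$$
Also $\|\widetilde H_j\|_\infty\le C\kappa_j\le Ca_j$.

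*Case $r=1$.* By (3), $|\widetilde H_j(x)-\widetilde H_j(x')|\le\sum_{v\preceq j}|u_v(x)-u_v(x')|$. Thus $\widetilde{\mathcal H}_j\subseteq\mathcal G_1(Ca_j)$.

*Case $r=2$.* Each path sum is $C\kappa_j$-Lipschitz, so $\widetilde{\mathcal H}_j\subseteq\mathcal G_1(C\kappa_j)$. Next write $u_v=u_v^+-u_v^-$, with $u_v^\pm$ convex, bounded by $C$ and $C$-Lipschitz. By (3), $\widetilde H_j+\sum_{v\preceq j}u_v^-$ is a maximum of convex $Ca_j$-Lipschitz functions. So $\widetilde H_j$ is a difference of two such functions, and $\widetilde{\mathcal H}_j\subseteq\mathcal G_2(Ca_j)$.

*Case $r\ge3$.* Each path sum has first and second derivatives bounded by $C\kappa_j$. Hence $\widetilde H_j+C\kappa_jx^2$ is convex and $3C\kappa_j$-Lipschitz, and $\widetilde{\mathcal H}_j\subseteq\mathcal G_2(C'\kappa_j)$. Alternatively, cover each of the $a_j$ increments to accuracy $c\delta$ in supremum norm. By (3), this gives a $c\kappa_j\delta$-cover of $\widetilde{\mathcal H}_j$ of log-cardinality at most $Ca_j\delta^{-1/r}$.

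In each case, (5) and (F3) finish the proof. ∎

Lemmas 2(i) and 3, together with $Z_j(\lambda)\le1/\lambda$, give the first inequality in
$$\mathbb EZ_j(\lambda)\le C\lambda^{-1/3}\Psi_r(a_j,n),\qquad\zeta(\lambda)\le C\lambda^{-1/3}\Psi_r(\bar a_m,n),\qquad\lambda\ge\tfrac12.\tag{6}$$
The second follows because $\Psi_r(\cdot,n)$ is concave. Lemma 1 now proves Theorem 1. ∎

### B.2 Auxiliary results for Theorem 2

A DAG is *layered* if its nodes are partitioned into layers, edges go only from one layer to the next, and every node outside the first layer has a parent.

Every layered DAG is an inclusion DAG. Let $\mathcal Y$ be the collection of node sets closed under taking descendants, and let $A_j=\{y\in\mathcal Y:j\in y\}$. Then $A_v\subseteq A_j$ exactly when $j$ is reachable from $v$, and the covering relations are the edges. Moreover, any $\boldsymbol g^*$ is realized by $Y=\{j:U\le H_j(\boldsymbol g^*)(X)\}$, with $U$ uniform on $[0,1]$ and independent of $X$.

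A *core* is a layered DAG whose last layer is a single node $o$. A *full path* runs from a root to $o$.

**Lemma 4 (A rapidly switching longest path).** *There are absolute constants $\omega,\kappa_0\in\mathbb N$ and $c_0,C_0>0$ with the following property. Let $b,\beta\ge1$ be integers with $\beta^\omega\le b$, and put $k=b^2$ and $P=\beta^{4\omega}$. Then there are*

- *a core with fewer than $\kappa_0$ layers, each of size at most $k$, one of which has $k$ nodes labeled $0,\dots,k-1$;*
- *affine node weights $h_v:[0,1]\to[-C_0,C_0]$;*
- *a set $E_0\subseteq[0,1)$ with $|E_0|\ge1/2$;*

*such that, for each $t\in E_0$, some full path through the node labeled $\lfloor kPt\rfloor\bmod k$ has total weight $\sum h_v(t)$ exceeding that of every other full path by at least $c_0(kP)^{-2}$.*

*Proof outline.* We build a score whose maximizer lists the digits of $t$, with repetitions. Its terms involve only variables that occur together in a short sequence of small sets. The assignments to those sets become the layers.

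*Proof.* **The schedule.** First-fit colors the vertices of a graph in a given order, assigning each the least positive integer not yet used on a neighbor. Kierstead et al. (2016) prove that the supremum, over finite interval graphs and vertex orders, of the number of colors divided by the clique number is at least 5.

Fix an interval graph of clique number $\omega$ on which first-fit uses at least $4\omega$ colors, and delete the vertices of color above $4\omega$. Every remaining vertex has a neighbor of each smaller color. Sweeping along an interval representation gives a finite sequence of vertex sets, called *bags*, of size at most $\omega$. Each vertex occupies consecutive bags, and adjacent vertices share a bag.

Take two disjoint copies of this sequence. Add a new vertex $\mu^-$, of color $4\omega+1$, to every bag of the first copy. Add a new vertex $\mu^+$, of color $\ell=4\omega+2$, to every bag of the second. Join the copies with the bag $\{\mu^-,\mu^+\}$ between them.

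Call the resulting vertex set $\mathcal W$. Each vertex still occupies consecutive bags. For each $\mu\in\mathcal W$, of color $j(\mu)$, and each $i<j(\mu)$, we can fix a vertex $\mu_i$ of color $i$ sharing a bag with $\mu$. None of this depends on $b$ or $\beta$.

**Digits.** Let $b_j=\beta$ for $j\le4\omega$ and $b_{\ell-1}=b_\ell=b$. Put $Q_0=1$ and $Q_j=b_1\cdots b_j$, so that $Q_\ell=kP$. The digits of $t\in[0,1)$ are
$$t_j=\lfloor Q_jt\rfloor-b_j\lfloor Q_{j-1}t\rfloor\in\{0,\dots,b_j-1\}.$$
They satisfy
$$t-\sum_{i<j}\frac{t_i}{Q_i}=\frac{t_j+\{Q_jt\}}{Q_j},\qquad bt_{\ell-1}+t_\ell=\lfloor kPt\rfloor\bmod k.\tag{7}$$
Let $\alpha=1/(4\ell)$, and let $E_0$ be the set where $\{Q_jt\}\in[\alpha,1-\alpha]$ for $j=1,\dots,\ell$. A union bound gives $|E_0|\ge1/2$.

**The score.** Give each $\mu\in\mathcal W$ a variable $\xi_\mu\in\{0,\dots,b_{j(\mu)}-1\}$. With $j=j(\mu)$, define
$$f_\mu(t,\xi)=\frac{2\xi_\mu}{Q_j}\Big(t-\sum_{i<j}\frac{\xi_{\mu_i}}{Q_i}\Big)-\frac{\xi_\mu(\xi_\mu+1)}{Q_j^2}.$$
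Fix $t\in E_0$. Put $\xi_\mu^*=t_{j(\mu)}$, $e_\mu=\xi_\mu-\xi_\mu^*$ and $d_\mu=|e_\mu|/Q_{j(\mu)}^2$. By (7),
$$f_\mu(t,\xi)-f_\mu(t,\xi^*)=\frac{2e_\mu\{Q_jt\}-e_\mu^2-e_\mu}{Q_j^2}-\frac{2\xi_\mu}{Q_j}\sum_{i<j}\frac{e_{\mu_i}}{Q_i}.$$
For an integer $e$ and $\vartheta\in[\alpha,1-\alpha]$, we have $2e\vartheta-e^2-e\le-2\alpha|e|$, as one checks separately for $e\ge1$ and $e\le-1$. Also $\xi_\mu/Q_j\le1/Q_{j-1}\le1/Q_i$ for $i<j$. Therefore
$$f_\mu(t,\xi)-f_\mu(t,\xi^*)\le-2\alpha d_\mu+2\sum_{i<j}d_{\mu_i}.\tag{8}$$
Let $\rho=\alpha/(2|\mathcal W|)$ and $f=\sum_\mu\rho^{j(\mu)}f_\mu$. When (8) is summed with these weights, the coefficient of $d_\mu$ is at most
$$-2\alpha\rho^{j(\mu)}+2|\mathcal W|\rho^{j(\mu)+1}=-\alpha\rho^{j(\mu)}.$$
With $c_0=\alpha\rho^\ell$, it follows that
$$f(t,\xi)\le f(t,\xi^*)-c_0(kP)^{-2}\qquad\text{for all }\xi\ne\xi^*.\tag{9}$$

**The core.** For each bag, create a layer whose nodes are the assignments to the variables in that bag. Join nodes of consecutive layers when they agree on their common variables. Join every node of the final layer to a new node $o$ of weight zero.

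The middle layer has $b^2$ nodes, which we label by $b\xi_{\mu^-}+\xi_{\mu^+}$. Every other layer has at most $b\beta^\omega\le k$ nodes. Since each variable occupies consecutive bags, full paths correspond bijectively to assignments $\xi$.

The score $f$ is a sum of boundedly many terms. Each is affine in $t$, is at most 2 in absolute value, and involves only variables from one bag. Allocate each term to one such bag, and let $h_v$ be the sum of the terms allocated to the bag of $v$, evaluated at the assignment $v$. The path corresponding to $\xi$ then has weight $f(t,\xi)$. Equations (7) and (9) complete the proof. ∎

For increments $\boldsymbol u$ on a core, let $\Phi(\boldsymbol u)$ be the pointwise maximum of $\sum_{v\in p}u_v$ over full paths $p$. Given $N$, write $I_\nu=[\nu/N,(\nu+1)/N)$ for $0\le\nu<N$.

**Lemma 5 (Independent perturbations).** *There is a constant $\theta_0>0$ such that, for all $a,n\ge1$, there are a core with at most $Ca$ nodes and fewer than $\kappa_0$ layers, an integer $N\le n$ with $N\asymp n\Psi_r(a,n)$, a set $E\subseteq[0,1)$ with $|E|\ge1/4$, and increments $\boldsymbol u^0$ in $\mathcal G_r(\eta)$ with the following property.*

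*For every $0<\delta\le\theta_0\sqrt{N/n}$ and $\sigma\in\{0,1\}^N$, there are increments $\boldsymbol u^\sigma$ in $\mathcal G_r(\eta)$ that differ from $\boldsymbol u^0$ in only one layer, and there by at most $\delta$, and that satisfy*
$$\Phi(\boldsymbol u^\sigma)=\Phi(\boldsymbol u^0)+\delta\sigma_\nu\quad\text{on }E\cap I_\nu,\qquad0\le\nu<N.\tag{10}$$

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$, compactly supported in $(0,1)$ and equal to one on $[1/16,15/16]$.

**The star construction.** This works for every $r$ and gives $N\asymp n\Psi_r^*(a,n)$, which proves the lemma for $r\le2$. Put
$$k=\lfloor\min\{a,n^{1/(2r-1)}\}\rfloor,\qquad N=k\big\lfloor(k^2n)^{1/(2r+1)}/k\big\rfloor.$$
Since $k^{2r-1}\le n$, we have $k\le N\le n$ and $N\asymp(k^2n)^{1/(2r+1)}\asymp n\Psi_r^*(a,n)$. Join roots $0,\dots,k-1$ to $o$. Set $\boldsymbol u^0=0$, $u_o^\sigma=0$ and
$$u_v^\sigma(x)=\delta\sum_{\nu\equiv v\ (\mathrm{mod}\ k)}\sigma_\nu\,\chi(Nx-\nu).$$
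The $(r-1)$st derivative has variation at most $C\delta N^r/k\le C\theta_0$, and $\delta\le\theta_0$. Hence $u_v^\sigma\in\mathcal G_r(\eta)$ for small $\theta_0$. Equation (10) holds with $E=\{x:\chi(\{Nx\})=1\}$.

**The switching construction.** Let $r\ge3$. Apply Lemma 4 with
$$b=\big\lfloor\min\{a,n^{(r-2)/(5r)}\}^{1/2}\big\rfloor,\qquad\beta=\big\lfloor b^{1/(\omega(r-2))}\big\rfloor.$$
Then
$$2^{-4\omega}k^{2/(r-2)}\le P\le k^{2/(r-2)}\le(n/k)^{1/(2r+1)},\tag{11}$$
where the last inequality is equivalent to $k\le n^{(r-2)/(5r)}$. Put
$$J=\big\lfloor(n/k)^{1/(2r+1)}/P\big\rfloor\ge1,\qquad q=JP,\qquad N=kq.$$
Then $N\le n$ and $N/n\asymp(k/n)^{2r/(2r+1)}\asymp\Psi_r(a,n)$. Since $kq^{2r+1}\le n$, we also have $\delta\le\theta_0q^{-r}$.

Define $u_v^0(x)=\eta_1J^{-r}(\chi h_v)(\{Jx\})$. This function is smooth, and both it and its $r$th derivative are bounded by $C\eta_1$. Fix $\eta_1>0$ so that $u_v^0\in\mathcal G_r(\eta/2)$. At the node labeled $v\in\{0,\dots,k-1\}$, set
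$$u_v^\sigma(x)=u_v^0(x)+\delta\sum_{s=0}^{q-1}\sigma_{ks+v}\,\chi(qx-s),$$
and leave all other nodes unchanged. The added term lies in $\mathcal G_r(C\delta q^r)\subseteq\mathcal G_r(\eta/2)$ for small $\theta_0$.

Let $E$ be the set where $\{Jx\}\in E_0$ and $\chi(\{Jx\})=\chi(\{qx\})=1$. Then $|E|\ge\frac12-\frac18-\frac18$. Take $x\in E\cap I_\nu$ and write $\nu=ks+v$ with $0\le v<k$. We have $\lfloor qx\rfloor=s$ and $\lfloor kP\{Jx\}\rfloor\equiv v\pmod k$. By Lemma 4 and (11), the best path under $\boldsymbol u^0$ passes through the node labeled $v$ and leads by at least
$$\eta_1c_0J^{-r}(kP)^{-2}=\eta_1c_0\,q^{-r}P^{r-2}k^{-2}\ge cq^{-r}\ge\delta,$$
again for small $\theta_0$. Under $\boldsymbol u^\sigma$, this path gains exactly $\delta\sigma_\nu$, while every other path gains at most $\delta$. It remains optimal, which proves (10). ∎

### B.3 Proof of Theorem 2

Write $\Psi=\Psi_r(a,n)$. Take the core of Lemma 5, with $m_0\le Ca$ nodes. Add a layer of $Km_0$ sinks, each with parent $o$ and increment zero; the integer constant $K$ is chosen below. Let $\boldsymbol g^*$ and $\boldsymbol g^\sigma$ correspond to $\boldsymbol u^0$ and $\boldsymbol u^\sigma$ through (F2).

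The depth is bounded, so all logits lie in a fixed interval. On that interval, $\tau$, $1-\tau$ and $\tau'$ are at least some $c_1>0$. By (3), $\|D_j(\boldsymbol g^\sigma)\|_\infty\le\delta$ for every $j$.

**Gain at the sinks.** All sinks share the same difference $D^\sigma=D_j(\boldsymbol g^\sigma)$. By (10), on $E\cap I_\nu$ it equals $\delta\sigma_\nu\varphi(x)$, where $c_1\le\varphi\le1$ and $\varphi$ does not depend on $\sigma$.

Let $\bar\varepsilon$ be the average of $\varepsilon_j$ over the sinks. If $y_i\in A_o$, every sink event occurs and $\bar\varepsilon_i\ge c_1$. Thus $\mathbb E(\bar\varepsilon_i^2\mid x_i)\ge c_1^3$ under any law with the stated conditional probabilities. Choose
$$\sigma_\nu=\mathbf 1\{S_\nu>0\},\qquad S_\nu=\sum_i\bar\varepsilon_i\,\varphi(x_i)\,\mathbf 1\{x_i\in E\cap I_\nu\}.$$
The summands are independent, centered and bounded by one. With $s_\nu^2=\mathbb ES_\nu^2$, we have
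$$c_1^5\,n|E\cap I_\nu|\le s_\nu^2\le n/N,\qquad\mathbb ES_\nu^4\le s_\nu^2+3s_\nu^4.$$
Hölder's inequality and $N\le n$ give
$$\mathbb E|S_\nu|\ge\frac{s_\nu^3}{(\mathbb ES_\nu^4)^{1/2}}\ge\frac{s_\nu^2}2\sqrt{\frac Nn},$$
the final bound being trivial if $s_\nu=0$.

Given the design, $\sigma$ is independent of the observations with $x_i\notin E$. Those observations therefore contribute zero to $\mathbb E\langle\bar\varepsilon,D^\sigma\rangle_n$. Since $2\mathbb E(S_\nu)_+=\mathbb E|S_\nu|$,
$$\mathbb E\big\{2\langle\bar\varepsilon,D^\sigma\rangle_n-\|D^\sigma\|_n^2\big\}\ge\frac\delta n\sum_\nu\mathbb E|S_\nu|-\delta^2\ge c_2\delta\sqrt{\frac Nn}-\delta^2.$$
Take $\delta=\min\{\theta_0,c_2/2\}\sqrt{N/n}$. The right side is then at least $c_3\Psi$, with $c_3$ independent of $K$.

**Loss at the core.** At a core node,
$$2\langle\varepsilon_j,D_j(\boldsymbol g^\sigma)\rangle_n-\|D_j(\boldsymbol g^\sigma)\|_n^2\ge-Z_j(1)-2\delta^2.$$
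By (6) and $a_j\le m_0$, the expectation is at least $-C_1\Psi$, with $C_1$ independent of $K$.

**Conclusion.** For a large constant $K$,
$$\mathbb E\Gamma(\boldsymbol g^\sigma)\ge\frac{Kc_3-C_1}{K+1}\Psi\ge\frac{c_3}2\Psi.$$
Since $\bar a_m\le m_0+1$, (6) gives $\zeta(\lambda)\le c_3\Psi/4$ for a large constant $\lambda$. Lemma 1 yields $\mathcal R(\widehat F)\ge c_3\Psi/(4\lambda)$. ∎

## C Minimax Theory

### C.1 Proof of Theorem 3(i)

Put $n'=n/\log(enm)$. We may assume $n'\ge1$, since otherwise $\Psi_r^*(\bar a_m,n')\ge1$. Write $D_v=H_v(\check{\boldsymbol g})-F_v^*$ and $\widetilde D_v=\widetilde H_v(\check{\boldsymbol g})-\widetilde H_v(\boldsymbol g^*)$. All logits are bounded by $\kappa(B+1)$, so $|D_v|\le|\widetilde D_v|\le C_\kappa|D_v|$.

**A good event.** Hoeffding's inequality and a union bound over at most $mn^2$ sums show that $\boldsymbol g^*$ satisfies (4) with probability at least $1-1/n$. Bernstein's inequality, applied to intervals with endpoints in $n^{-1}\mathbb Z$, shows that with probability at least $1-1/n$ every interval satisfies
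$$|I|/2-C/n'\le n_I/n\le2|I|+C/n'.\tag{12}$$
Work on both events, and put $e_I=(n'|I|)^{-1/2}$. Then
$$\inf_{x\in I}|D_v(x)|\le Ce_I\qquad\text{for all }v\text{ and }I.\tag{13}$$
This is trivial if $n'|I|$ is below a constant. Otherwise $n_I\ge n|I|/4$, and (4), applied to both $\check{\boldsymbol g}$ and $\boldsymbol g^*$, bounds the average of $D_v$ over the design points of $I$ by $8e_I$ in absolute value. The continuous function $D_v$ attains this average in $I$.

**Flat intervals.** Let $f_v=\check u_v-u_v^*$ be the difference of increments, and let $\mu_v=|df_v^{(r-1)}|$. By (F2), $\mu_v$ has mass at most $C$. Fix $j$, and call an open interval $I$ *flat* if $|I|^{r-1}\mu_v(I)\le e_I$ for all $v\preceq j$. We claim that on a flat interval
$$\sup_{\bar I}|\widetilde D_v|\le C_\kappa e_I\qquad\text{for all }v\preceq j.\tag{14}$$

Use induction on $\kappa_v$. The function $\widetilde D_v-f_v$ vanishes at a root. Elsewhere it is a difference of maxima over parents, so it is bounded by $C_\kappa e_I$ on $\bar I$ by induction.

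Split $I$ into $2r$ equal parts and apply (13) to alternate parts. This gives $r$ points, separated by at least $|I|/(2r)$, at which $|\widetilde D_v|$, and hence $|f_v|$, is at most $C_\kappa e_I$. By (F1), $f_v$ is within $e_I$ of a polynomial of degree less than $r$ on $\bar I$. Lagrange interpolation at these points bounds that polynomial, and hence $f_v$, by $C_\kappa e_I$ on $\bar I$. The constant grows by a bounded factor at each of at most $\kappa$ steps, which proves (14).

By (12) and (14), the closure of a flat interval contributes at most
$$(2|I|+C/n')\min\{1,C_\kappa e_I^2\}\le C_\kappa'/n'$$
to $\|D_j\|_n^2$.

**Two partitions.** Divide $[0,1]$ into $q$ equal intervals. They are flat if $Cq^{1-r}\le\sqrt{q/n'}$, which holds for some $q\asymp(n')^{1/(2r-1)}$.

Alternatively, cut also at no more than $q$ quantiles of $\sum_{v\preceq j}\mu_v$, so that every open piece has mass at most $Ca_j/q$. The at most $2q$ pieces are flat if $Ca_jq^{-r}\le\sqrt{q/n'}$, which holds for some $q\asymp(a_j^2n')^{1/(2r+1)}$.

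The better partition gives $\|D_j\|_n^2\le C_\kappa\Psi_r^*(a_j,n')$. Average over $j$ and use concavity. The exceptional event adds at most $2/n\le2\Psi_r^*(\bar a_m,n')$. ∎

### C.2 Proof of Theorem 3(ii)

Use the star construction of Lemma 5, with $N\asymp n\Psi_r^*(a,n)$. Add $k$ sinks with parent $o$ and increment zero, so that $m=2k+1$.

For $x\in I_\nu$, put $s=\delta\sigma_\nu\chi(Nx-\nu)$ and $p_l=\tau(s+l\log2)$. Generate $Y$ as follows.

- With probability $1-p_2$, no event occurs.
- With probability $p_2-p_1$, exactly the sinks occur.
- With probability $p_1$, the sinks and $o$ occur. In that case root $\nu\bmod k$ occurs with conditional probability $p_0/p_1$. Independently, all the other roots occur with conditional probability $1/(2p_1)$, and otherwise none of them does.

This law has $F_j^*=H_j(\boldsymbol g^\sigma)$. The six outcome probabilities are smooth and positive functions of $s\in[0,1]$. Changing $\sigma_\nu$ therefore changes the conditional law of an observation in $I_\nu$ by at most $C\delta^2$ in squared Hellinger distance, and leaves the other observations unaffected.

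Condition on the design, and let $n_\nu$ and $n_\nu'$ count the points in $I_\nu$ and $E\cap I_\nu$. Changing $\sigma_\nu$ moves the sample law by at most $C\delta\sqrt{n_\nu}$ in total variation. It moves each sink probability by at least $c\delta$ at $n_\nu'$ points.

Now apply Assouad's argument: average the two-point bound for each cell over a uniform $\sigma$. The sinks form at least a third of the nodes, so every estimator has average risk at least
$$\frac{c\delta^2}n\sum_\nu\mathbb E\big\{n_\nu'(1-C\delta\sqrt{n_\nu})\big\}\ge c\delta^2\Big(\frac14-2C\delta\sqrt{\frac nN}\Big).$$
Here we used $\mathbb En_\nu^{3/2}\le(\mathbb En_\nu^2)^{3/4}\le2(n/N)^{3/2}$. Taking $\delta$ to be a small constant times $\sqrt{N/n}$ completes the proof. ∎

## D DNN Theory for the Constrained Estimator

Constants in this appendix depend only on $(d,\gamma)$.

### D.1 Proof of Theorem 4

**Offset bound.** The class $\mathcal F$ has pseudodimension $v\le CL^2w^2\Lambda$ (Bartlett et al., 2019). On $n$ points, it has a supremum-norm $\delta$-cover of log-cardinality at most $v\log(1+2nR/\delta)$ (Anthony and Bartlett, 1999, Theorem 12.2). Cover each of the $a_j$ relevant base functions with $\delta=1/(mn\lambda)$. By (3), this gives a $1/(n\lambda)$-cover of $\mathcal H_j$. Lemma 2(ii) and $Z_j(\lambda)\le1/\lambda$ yield
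$$\zeta(\lambda)\le\lambda^{-1}\min\big\{1,\ C\Theta\Lambda^2(\Lambda+\log(2\lambda))\big\},\qquad\lambda\ge\tfrac12.\tag{15}$$
With Lemma 1, this proves the upper bound.

**Memorization.** We use two results of Yang (2024).

- By his Lemma 4.4, for every $T\in\mathbb N$ and $0<\delta<2^{-T}$, some ReLU network of width 4 and depth $T$ equals $l$ on $[l2^{-T},(l+1)2^{-T}-\delta)$ for all integers $0\le l<2^T$.
- By his Theorem 4.6(1), if $M\le N$ and $S,T$ are positive integers, every integer-valued function on $\{1,\dots,N\}$ of $\ell_1$-norm at most $M$ is realized by a ReLU network of depth $4S(T+2)$ and width
$$22\max\Big\{\Big\lceil\frac{\sqrt M}{S\sqrt{T+2}}\Big\rceil,\big\lceil(N/M)^{1/T}\big\rceil\Big\}+10.$$

Take $T=\lceil\log_2(2n)\rceil$, $N=2^T$, $S=\lfloor L/(8(T+2))\rfloor$ and
$$M=\min\{n,\lfloor c'L^2w^2/\log(en)\rfloor\}.$$
Choose $c'$ small, and then the constant $C$ of the theorem large. Then $S,M\ge1$, and the composition of the two networks has depth at most $L$ and width at most $w/2$.

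Call $i$ *isolated* if no other design point has its first coordinate in the same dyadic interval of length $2^{-T}$. Given $(x_i,y_i)$, this has probability at least $1/2$. Almost surely, for any set of at most $M$ isolated indices, the composition above can be chosen to equal one at those design points and zero at all others.

**The competitor.** For each node $v$, draw an independent uniform $M$-subset $U_v$ of $\{1,\dots,n\}$. Mark $(v,i)$ if $i\in U_v$, $i$ is isolated and $y_i\in A_v$. Add a large multiple of the corresponding memorizing network to $\widetilde g_v$ before clipping. This gives $g_v\in\mathcal F$ equal to $R$ at the marked points and to $\widetilde g_v$ at the other design points.

Say that $(j,i)$ is *hit* if $(v,i)$ is marked for some $v\preceq j$. A pair that is not hit has the same fitted value under $\boldsymbol g$ and $\widetilde{\boldsymbol g}$.

For small $c$, we have $\|D_j(\widetilde{\boldsymbol g})\|_\infty\le\gamma/4$ for all $j$. At a hit pair, $z_i^j=1$, and monotonicity of the recursion gives
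$$\widetilde H_j(\boldsymbol g)(x_i)\ge R+\tau^{-1}(\gamma/2)\ge\tau^{-1}(1-\gamma/2).$$
The squared residual thus falls from at least $(3\gamma/4)^2$ to at most $(\gamma/2)^2$.

Given the data, let $i$ be isolated and $s=\sum_{v\preceq j}z_i^v$. By concavity in $s$, the pair $(j,i)$ is hit with probability
$$1-(1-M/n)^s\ge\frac s{2a_j}\min\{1,a_jM/n\}.$$
Since $\mathbb Es\ge\gamma a_j$, the unconditional probability is at least $(\gamma/4)\min\{1,a_jM/n\}$. Therefore, for small $c$,
$$\mathbb E\Gamma(\boldsymbol g)\ge-c\Theta+\frac{\gamma^3}{16m}\sum_j\min\{1,a_jM/n\}\ge c_1\Theta.$$

By (15), $\zeta(\lambda)\le c_1\Theta/2$ both for $\lambda=K\Lambda^3$ and for $\lambda=K/\Theta$, where $K$ is a large constant. Lemma 1 gives the two lower bounds. ∎

### D.2 Proof of Corollary 2

The targets are constants in $[1/4,3/4]$, and successive logits differ by an amount in $[2/m,\,2\log3]$. Since $\log t\le\operatorname{sp}^{-1}(t)\le t$, constant networks bounded by $\max\{3,\log m\}$ represent the targets exactly. Finally $a_j=j$, so $\Theta\ge m^{-1}\sum_j j/m\ge1/2$. Apply Theorem 4 with $\gamma=1/4$. ∎

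## E Comparison with prior theory

For well-specified trend filtering, Corollary 9 of Ren et al. (2026) gives the rate in probability
$$n^{-2r/(2r+1)}\,\frac1m\Big(\sum_ja_j^{(2r+1)/(4r)}\kappa_j^{1/(4r)}\Big)^{4r/(2r+1)}.$$
Because $(2r+1)/(4r)<1$, this is at least $\bar a_mn^{-2r/(2r+1)}\ge\Psi_r(\bar a_m,n)$. Theorem 1 is therefore never weaker. The table evaluates both bounds on DAGs from their Appendix F.

| DAG | Ren et al. (2026) | Theorem 1 |
|---|---|---|
| Isolated roots, or a star | $m^{(2r-1)/(2r+1)}n^{-2r/(2r+1)}$ | $n^{-2r/(2r+1)}$ |
| Complete two-layer DAG | $m^{4r/(2r+1)}n^{-2r/(2r+1)}$ | $\Psi_r(m,n)$ |
| Chain | $m^{(4r+1)/(2r+1)}n^{-2r/(2r+1)}$ | $\Psi_r(m,n)$ |
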